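# A square-root law for the active set of sparse multi-task and multi-class models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe screening accelerates sparse solvers by removing features that are certified to be inactive. Its benefit is limited by the number of features that stay active. For the Lasso with $n$ samples, some solution has at most $n$ of them. With $q$ tasks and an $\ell_1/\ell_2$ penalty, order $nq$ may be needed. We prove that observation noise prevents this for every design matrix. With bounded signal-to-noise ratio and a regularization parameter proportional to the noise level, the multi-task Lasso selects $O(n\sqrt{q\log p})$ of its $p$ features, in expectation and with high probability. The bound follows from a dimension-free inequality between the size of the support and the norm of the solution, valid for smooth convex losses. For multinomial regression with noisy offsets, it gives a bound logarithmic in the number of classes. On random designs the inequality is tight within a factor smaller than two, and its dependence on the regularization parameter is optimal.

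## 1 Introduction

Fast solvers for $\ell_1$ and $\ell_1/\ell_2$ regularized problems work on few features at a time. *Safe rules* [9] and their *dynamic* versions [4] make this exact, by discarding only features whose coefficients vanish at the optimum. Ndiaye, Fercoq, Gramfort and Salmon [13] developed GAP Safe rules for multi-task and multi-class models. They showed that the features kept are eventually those of the equicorrelation set, and the time this takes is analyzed in [14]. The size of that set is therefore the size of the problem that screening leaves to the solver. We ask how large it is.

For the Lasso in general position it is at most $n$ [20]. For group penalties, the same dimension count allows one active group per scalar observation, hence $nq$ features with $q$ tasks (see [16], and [17] for a version in terms of ranks). This order is attained, see Remark 3. Statistical analyses give smaller bounds, but they assume a sparse signal and a restricted eigenvalue condition, and their constant grows with the top eigenvalue of the Gram matrix [12]. They say little about strongly correlated designs such as those of brain imaging.

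Another approach uses *degrees of freedom* [19]. For the Lasso these equal the expected support size [22], which gives sparsity bounds [3]. For the group Lasso an active feature can carry up to $q$ degrees of freedom [21], and this approach again stops at $nq$.

We show that the right order is $n\sqrt q$. Let the columns of the design have norm at most one, and let the response $Y$ be an arbitrary signal plus white Gaussian noise of variance $\sigma^2$. Then the support $\widehat S$ of the multi-task Lasso satisfies

$$\mathbb E|\widehat S|\le 2\bar s\sqrt{\log(e+p/\bar s)},\qquad\text{where}\quad \bar s=\frac{\mathbb E\|Y\|^2}{\sigma\lambda}. \tag{1}$$

The correlation of a unit feature with the noise has norm about $\sigma\sqrt q$, so this is the natural scale for $\lambda$. At that scale $\bar s$ is of order $n\sqrt q$ when the signal-to-noise ratio is bounded. Our results have the following features:

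- they need no assumption on the correlations between features, or on the sparsity of the signal,
- they cover arbitrary group Lasso problems and general smooth losses,
- random designs attain them, including the logarithm,
- the factor $1/\lambda$ is necessary throughout the range from $n\sqrt q$ to $nq$ features.

The proof deforms the noise so that one coefficient is soft-thresholded, and bounds the probability cost of the deformation. Nonlinear changes of a Gaussian variable are classical [15], and an injective, state-dependent shift is used in [7] to study Gaussian maxima. To our knowledge, the deformation below and the resulting bounds are new.

Section 2 derives the general inequality. Section 3 applies it to regression and classification, and Section 4 gives the lower bounds. The remaining proofs are in the supplementary material.

## 2 Counting active features

### 2.1 Model and notations

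We write $[p]=\{1,\dots,p\}$ and $t_\pm=\max(\pm t,0)$. The Euclidean and Frobenius norms are both written $\|\cdot\|$. The design $X=[x^{(1)},\dots,x^{(p)}]\in\mathbb R^{n\times p}$ is normalized by $\|x^{(j)}\|\le1$ and is otherwise arbitrary. For $\lambda>0$ we minimize over $B\in\mathbb R^{p\times q}$

$$P_\lambda(B)=F(XB-Z)+\lambda\Omega(B),\qquad F(A)=\sum_{i=1}^nf_i(A_{i,:}),\qquad\Omega(B)=\sum_{j=1}^p\|B_{j,:}\|. \tag{2}$$

Each $f_i$ is convex, non-negative and $C^2$, with $\nabla^2f_i\preceq I/\gamma$ and $\operatorname{tr}\nabla^2f_i\le\kappa$. The matrix $Z\in\mathbb R^{n\times q}$ has independent $\mathcal N(0,\sigma^2)$ entries. For $F(A)=\frac12\|\bar Y-A\|^2$, this is the multi-task Lasso with response $Y=\bar Y+Z$, so $Z$ is the usual observation noise.

Let $X_j:\mathbb R^{1\times q}\to\mathbb R^{n\times q}$ be the map $b\mapsto x^{(j)}b$. Its adjoint is $X_j^*\Theta=x^{(j)\top}\Theta$, and its operator norm is at most one.

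### 2.2 Basic properties

We recall the optimality conditions [13, Section 2.2]. The dual solution $\widehat\Theta=\widehat\Theta(Z)$ is unique and satisfies $\|X_j^*\widehat\Theta\|\le1$ for all $j$. The *equicorrelation set* $\mathcal E$ consists of the indices for which equality holds. A matrix $B$ minimizes (2) if and only if, for some $w\in\mathbb R^p_+$ vanishing outside $\mathcal E$,

$$\nabla F(XB-Z)=-\lambda\widehat\Theta,\qquad B_{j,:}=w_jX_j^*\widehat\Theta\quad\text{for all }j. \tag{3}$$

Conversely, a dual feasible matrix that satisfies these conditions together with some $B$ is the dual solution. In (3) we have $w_j=\|B_{j,:}\|$ and

$$XB=\sum_jw_jV_j,\qquad\text{where}\quad V_j=X_jX_j^*\widehat\Theta,\quad\|V_j\|\le1 .$$

The admissible $w$ form a non-empty compact convex set $\mathcal W(Z)$. From now on $w=w(Z)$ is its lexicographically smallest element, which is a Borel function of $Z$. We write $\widehat B$ for the corresponding minimizer and $\widehat S=\{j:w_j>0\}$. The $V_j$ with $j\in\widehat S$ are linearly independent, since otherwise $w$ could be moved in two opposite directions within $\mathcal W(Z)$. Hence $|\widehat S|\le nq$.

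The link with screening is the following instance of generic non-degeneracy [8, 18].

**Proposition 1.** *Almost surely, $\mathcal E$ is the union of the supports of the minimizers. In particular $\mathcal E=\widehat S$ when the minimizer is unique. For the losses of Table 1 and any $X$, rescaling the columns by Lebesgue-almost any $c\in(0,1]^p$ makes the minimizer unique for all $Z$ and $\lambda$.*

Under uniqueness, $\widehat S$ is thus the set on which GAP Safe screening ends [13, Remark 4], and no safe rule can keep fewer features.

### 2.3 Sensitivity of the dual solution

Let $H$ be the Jacobian of $Z\mapsto\lambda\widehat\Theta(Z)$, and set

$$K=\gamma I+\frac1\lambda\sum_jw_jX_jX_j^*,\qquad M_j=\frac1\lambda X_j^*HX_j .$$

The operators $H$ and $K$ act on $\mathbb R^{n\times q}$, while $M_j$ is a $q\times q$ matrix.

**Lemma 1.** *The map $\widehat\Theta$ is $1/(\gamma\lambda)$-Lipschitz. Almost everywhere, $H$ is symmetric with $0\preceq H\preceq K^{-1}$, and*

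$$0\preceq M_j\preceq\frac{I}{\gamma\lambda},\qquad\operatorname{tr}M_j^2\le\frac{\kappa}{\gamma\lambda^2},\qquad\sum_jw_j\operatorname{tr}M_j^2\le\frac{\operatorname{tr}(K^{-1}-\gamma K^{-2})}{\lambda}\le\frac{nq}{4\gamma\lambda}. \tag{4}$$

### 2.4 The counting inequality

Fix an event $\mathcal A$ that depends only on $\widehat S$ and has probability $\pi>0$. Put $\omega_j=w_j\mathbb 1_{\mathcal A}$. The sure event suffices for all bounds in expectation.

**Moving one coefficient:** For $|t|<\gamma\lambda$, define

$$T_{j,t}(Z)=Z-tV_j(Z).$$

By Lemma 1, $tV_j$ is a contraction, so $T_{j,t}$ is a bi-Lipschitz bijection of $\mathbb R^{n\times q}$.

Suppose that $w_j(Z)>t_+$, and let $Z'=T_{j,t}(Z)$ and $w'=w-te_j$. Replacing $(Z,w)$ by $(Z',w')$ leaves $XB-Z$ unchanged. By (3), $\widehat\Theta(Z')=\widehat\Theta(Z)$ and $w'\in\mathcal W(Z')$. If some $w''\in\mathcal W(Z')$ were lexicographically smaller than $w'$, then for small $\epsilon>0$ the vector $w+\epsilon(w''-w')$ would lie in $\mathcal W(Z)$ and be smaller than $w$. Hence $w(Z')=w'$, and the support is unchanged.

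It follows that $T_{j,t}$ maps $\{\omega_j>t_+\}$ onto $\{\omega_j>t_-\}$, with inverse $T_{j,-t}$ there, and lowers $\omega_j$ by $t$. Since $T_{j,t}$ is globally injective, no other point is mapped into $\{\omega_j>t_-\}$. Thus, on the whole space,

$$(\omega_j-t_-)_+\circ T_{j,t}=(\omega_j-t_+)_+ . \tag{5}$$

**Finding the cost of the move:** Let $\varphi$ be the density of $Z$. The Jacobian of $T_{j,t}$ is $I-tX_jX_j^*H/\lambda$, whose determinant is $\det(I_q-tM_j)>0$. Set

$$\rho_{j,t}(Z)=\frac{\varphi(T_{j,t}(Z))}{\varphi(Z)}\det(I_q-tM_j).$$

The Lipschitz change of variables formula [10] gives $\mathbb E[(h\circ T_{j,t})\rho_{j,t}]=\mathbb Eh$ for every Borel $h\ge0$. With (5), this yields

$$\mathbb E\rho_{j,t}=1,\qquad\mathbb E\big[(\omega_j-t_+)_+\,\rho_{j,t}\big]=\mathbb E(\omega_j-t_-)_+ . \tag{6}$$

For $|x|\le\theta<1$ one has $\log(1-x)\ge-x-x^2/(2-2\theta)$. Using (4) and $\|V_j\|\le1$, we get

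$$\log\rho_{j,t}\ge t\delta_j-\frac{t^2}2\left(\frac1{\sigma^2}+\frac{\operatorname{tr}M_j^2}{1-|t|/(\gamma\lambda)}\right),\qquad\delta_j:=\frac{\langle Z,V_j\rangle}{\sigma^2}-\operatorname{tr}M_j. \tag{7}$$

**Small moves count the support:** The variable $\omega_j\delta_j$ is integrable, because $\lambda w_j\le P_\lambda(0)$ grows at most quadratically in $Z$. By (7), $\rho_{j,t}\ge1+t\delta_j-O(t^2)$ uniformly in $Z$. Inserting this in (6) for $t=\tau>0$ and for $t=-\tau$ gives

$$\mathbb E[(\omega_j-\tau)_+\delta_j]-O(\tau)\le\mathbb E\min(\omega_j/\tau,1)\le\mathbb E[\omega_j\delta_j]+O(\tau).$$

Letting $\tau\to0$, we obtain

$$\mathbb P(\omega_j>0)=\mathbb E[\omega_j\delta_j]. \tag{8}$$

**Larger moves bound the count:** Take $t>0$ and $J\subset[p]$, and let $m=\sum_{j\in J}\mathbb E\omega_j$. Since $\omega_j\le(\omega_j-t)_++t$, Equation (6) gives $\mathbb E[\omega_j\rho_{j,t}]\le\mathbb E\omega_j+t$. Apply Jensen's inequality to the probability measure $m^{-1}\omega_j\,d\mathbb P$ on pairs $(j,Z)$:

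$$\sum_{j\in J}\mathbb E[\omega_j\log\rho_{j,t}]\le m\log\Big(\frac1m\sum_{j\in J}\mathbb E[\omega_j\rho_{j,t}]\Big)\le m\log\Big(1+\frac{pt}m\Big).$$

Bounding the left side from below by (7) and (8), and dividing by $t\pi$, proves our main result.

**Theorem 1.** *Let $J\subset[p]$, and let $\mathcal A$ be an event of probability $\pi>0$ that depends only on $\widehat S$. Set*

$$W=\mathbb E\Big[\sum_{j\in J}\|\widehat B_{j,:}\|\,\Big|\,\mathcal A\Big],\qquad Q=\mathbb E\Big[\sum_{j\in J}w_j\operatorname{tr}M_j^2\,\Big|\,\mathcal A\Big].$$

*For every design and every $0<t<\gamma\lambda$,*

$$\mathbb E\big[|\widehat S\cap J|\,\big|\,\mathcal A\big]\le\frac Wt\log\Big(1+\frac{pt}{\pi W}\Big)+\frac t2\left(\frac W{\sigma^2}+\frac Q{1-t/(\gamma\lambda)}\right). \tag{9}$$

*Moreover $Q\le\min\{\kappa W/(\gamma\lambda^2),\ nq/(4\gamma\lambda)\}$.*

If $W=0$, both sides are zero. The right side is increasing and concave in $W$, so any upper bound on $W$ may be used. For $\pi=1$, the first term is at most $1+(W/t)\log(1+p)$.

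**Remark 1.** For the quadratic loss, summing (8) gives

$$\mathbb E|\widehat S|=\sigma^{-2}\mathbb E\langle Z,X\widehat B\rangle-\mathbb E\operatorname{tr}\big((K-I)H\big). \tag{10}$$

The first term is the number of degrees of freedom. Both terms can be of order $nq$, and Theorem 1 quantifies their cancellation.

## 3 Special cases of interest

Unless stated otherwise, $J=[p]$ and $\pi=1$. Table 1 lists the quantities entering (9). For quadratic losses, (3) gives

$$\lambda\Omega(\widehat B)=\langle Y-X\widehat B,X\widehat B\rangle\le\|Y\|^2/4. \tag{11}$$

For logistic losses we use $\lambda\Omega(\widehat B)\le F(-Z)$.

| | Lasso | Multi-task regr. | Logistic regr. | Multinomial regr. |
|---|---|---|---|---|
| $\gamma$ | 1 | 1 | 4 | 1 |
| $\kappa$ | 1 | $q$ | $1/4$ | 1 |
| bound on $\lambda W$ | $\mathbb E\lVert Y\rVert^2/4$ | $\mathbb E\lVert Y\rVert^2/4$ | $n(\log2+\sigma^2/8)$ | $n(\log q+\sigma^2/2)$ |
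| bound on $Q$ | 0 | $\min\{qW/\lambda^2,\ nq/(4\lambda)\}$ | 0 | $W/\lambda^2$ |

Table 1: Valid constants in Theorem 1 for the four models of [13].

### 3.1 Lasso and binary logistic regression

If $q=1$ and $w_j>0$, then $|x^{(j)\top}\widehat\Theta|$ is at its maximum as a function of $Z$. Hence $M_j=0$ almost everywhere on this event, and $Q=0$. Taking $t=\sigma\sqrt{2\log(1+p)}$, when this is below $\gamma\lambda$, gives

$$\mathbb E|\widehat S|\le1+\sqrt{2\log(1+p)}\;W/\sigma .$$

For the Lasso this is essentially the degrees of freedom bound. With $q$ tasks, that argument replaces $\sqrt{\log p}$ by $\sqrt q+\sqrt{\log p}$. Theorem 1 removes this loss.

### 3.2 $\ell_1/\ell_2$ multi-task regression

**Corollary 1** (square-root law)**.** *Let $Y=\bar Y+Z$ and $\bar s=\mathbb E\|Y\|^2/(\sigma\lambda)$. Then (1) holds for all $X$, $\bar Y$ and $\lambda$. Moreover, for $u>0$ and $\bar s_u=3\bar s+8u\sigma/\lambda$, with probability at least $1-e^{-u}$,*

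$$|\widehat S|\le2\bar s_u\sqrt{u+\log(e+p/\bar s_u)}.$$

For $\lambda=a\sigma\sqrt q$ and $\mathrm{SNR}=\|\bar Y\|^2/(nq\sigma^2)$, we have $\bar s=(1+\mathrm{SNR})\,n\sqrt q/a$.

If the signal is sparse, its sparsity replaces $n$ and its amplitude plays no role. Below, $\Delta_S$ keeps the rows of $\Delta$ indexed by $S$.

**Corollary 2.** *Let $\bar Y=XB^*$, where $B^*$ is supported on a set $S$ of $k\ge1$ rows. Let $\phi>0$ satisfy $\phi\,\Omega(\Delta_S)\le\sqrt k\|X\Delta\|$ whenever $\Omega(\Delta_{S^c})\le6\Omega(\Delta_S)$. If $\lambda\ge2\sigma(\sqrt q+\sqrt{2\log(2p)})$, then*

$$\mathbb E|\widehat S\setminus S|\le\frac{6k}{\phi^2}\,\frac\lambda\sigma\sqrt{\log(2p)} .$$

For $q\ge\log p$ and the smallest allowed $\lambda$, this is $O(k\sqrt{q\log p}/\phi^2)$ false positives. No upper bound on the eigenvalues of $X^\top X$ is needed.

**Remark 2.** The proof of Corollary 1 uses only that each $X_j$ is a linear map of norm at most one. The corollary therefore holds for any group Lasso with such blocks, whatever the group sizes. Also, the right side of (1) is concave in $\bar s$, so $\bar Y$ may be random and independent of $Z$. Thus (1) covers correlated Gaussian noise with covariance at least $\sigma^2I$.

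### 3.3 $\ell_1/\ell_2$ multinomial logistic regression

Here $f_i(z)=\log\sum_ke^{z_k}-z_{c_i}$ for arbitrary labels $c_i\in[q]$, and $Z$ is a random offset of the logits. The Hessian of $f_i$ has trace at most one for every $q$.

**Corollary 3.** *With $L=\log(1+p)$, for all designs and labels,*

$$\mathbb E|\widehat S|\le1+\frac{n(\log q+\sigma^2/2)}{\lambda}\left(\frac{3\sqrt L}{2\sigma}+\frac{3L}\lambda\right).$$

This is (9) with $t=\min(\sigma\sqrt L,\lambda/2)$ and Table 1. The bound on $W$ comes from Jensen's inequality, $\mathbb Ef_i(-Z_{i,:})\le\log(qe^{\sigma^2/2})$.

## 4 Lower bounds

We now consider the multi-task Lasso with $Y=Z$, so that $\bar s=nq\sigma/\lambda$. Identity (10) shows that a low objective value forces a large support.

**Proposition 2.** *Let $\lambda=a\sigma\sqrt q$ with $0<a<1$. For every design,*

$$\mathbb E|\widehat S|\ge nq-\frac{2\,\mathbb E\min P_\lambda}{\sigma^2(2a-a^2)} .$$

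### 4.1 Random designs

**Theorem 2.** *Let the columns of $X$ be independent and uniform on the unit sphere, and independent of $Z$. Fix $0<a<1$ and let $\lambda=a\sigma\sqrt q$. Suppose that $q\le n$, $L:=\log(p/(n\sqrt q))\to\infty$ and $L^3/q\to0$. Then*

$$\frac1{2-a}-o(1)\le\frac{\mathbb E|\widehat S|}{2(1-a)\,n\sqrt{qL}}\le1+o(1).$$

The upper bound comes from (9). Taking $a$ close to one shows that the right side of (9) cannot be multiplied by any constant smaller than one.

### 4.2 Low regularization

**Theorem 3.** *There are absolute constants $c,q_0>0$ with the following property. If $n\ge q\ge q_0$ and $\sigma\le\lambda\le\sigma\sqrt q/4$, some design with $p\le\bar s$ columns satisfies $\mathbb E|\widehat S|\ge c\,\bar s$.*

For these designs (1) is tight up to a constant. In particular, $\lambda$ of order $\sigma$ gives order $nq$ active features.

**Remark 3.** Noise is necessary. Let $n>q$ and $\lambda=\sqrt q/4$. There are a design and a deterministic response with $\|Y\|^2\le nq$ whose unique solution has $q(n-q)$ active features (Section C). Adding noise of unit variance to that response lowers the expected count to $O(n\sqrt{q\log p})$, by (1).

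## 5 Conclusion

We bounded the size of the problem that safe screening ultimately leaves in $\ell_1/\ell_2$ regularized models. For noisy multi-task regression at the natural regularization level, it grows like the square root of the number of tasks. The upper bound holds for every design, and random designs attain it.

The results concern the final active set and do not bound the time needed to reach it. The multi-class bound requires noisy offsets. It also remains open whether the ratio in Theorem 2 tends to one for each fixed $a$.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

The value function $v(Z)=\min P_\lambda$ is convex. For a unit vector $u$ and $\omega>0$, the usual quadratic majorization of a norm [1] reads

$$\|\omega u+d\|\le\omega+\langle u,d\rangle+\frac{\|d\|^2}{2\omega}. \tag{12}$$

Evaluate the problem with noise $Z+E$ at $\widehat B+D$, where $D$ is supported on $\widehat S$. Use the smoothness of $F$ and (12). The terms linear in $D$ cancel by (3), leaving

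$$v(Z+E)\le v(Z)+\lambda\langle\widehat\Theta,E\rangle+\frac{\|XD-E\|^2}{2\gamma}+\sum_{j\in\widehat S}\frac{\lambda\|D_{j,:}\|^2}{2w_j}.$$

Choose $D_{j,:}=(w_j/\lambda)X_j^*K^{-1}E$. Then $E-XD=\gamma K^{-1}E$, and

$$v(Z+E)\le v(Z)+\lambda\langle\widehat\Theta,E\rangle+\tfrac12\langle E,K^{-1}E\rangle .$$

Since $v$ is convex and $K^{-1}\preceq I/\gamma$, the function $v$ is differentiable and its gradient $\lambda\widehat\Theta$ is $1/\gamma$-Lipschitz. By Rademacher's theorem its Hessian $H$ exists almost everywhere, and $0\preceq H\preceq K^{-1}$. This gives the first part of (4).

Next, $v(Z+E)\le F(X\widehat B-Z-E)+\lambda\Omega(\widehat B)$, with equality at $E=0$. Hence $H\preceq\nabla^2F(X\widehat B-Z)$ and $\operatorname{tr}M_j\le\lambda^{-1}\sum_iX_{ij}^2\kappa\le\kappa/\lambda$. Together with the first part, this gives the second.

Finally, $0\preceq\lambda M_j\preceq X_j^*K^{-1}X_j$ and $X_jX_j^*\preceq I$ imply

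$$\lambda^2\operatorname{tr}M_j^2\le\operatorname{tr}\big((X_j^*K^{-1}X_j)^2\big)\le\operatorname{tr}(K^{-2}X_jX_j^*).$$

Multiply by $w_j$ and sum, using $\sum_jw_jX_jX_j^*=\lambda(K-\gamma I)$. The last bound in (4) follows from $x^{-1}-\gamma x^{-2}\le1/(4\gamma)$. □

### A.2 Proof of Proposition 1

Fix $j$. For $t\ge0$, let $N_t$ be the Borel set of those $Z$ for which $j\in\mathcal E$ and the maximum of the $j$-th coordinate over $\mathcal W(Z)$ equals $t$.

Let $Z\in N_0$ and $Z'=Z+tV_j(Z)$. By (3), $Z'$ has the same dual solution as $Z$, and $\mathcal W(Z)+te_j\subset\mathcal W(Z')$. No element of $\mathcal W(Z')$ has $j$-th coordinate above $t$, since subtracting $te_j$ would contradict $Z\in N_0$. Hence $Z'\in N_t$, and $N_0\subset T_{j,t}(N_t)$.

The sets $N_t$ are disjoint, so one of them with $0<t<\gamma\lambda$ is null. Its Lipschitz image is null, and so is $N_0$. This proves the first claim.

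For the four losses, $XB$ is the same for all minimizers. For the first three this follows from strict convexity. In the multinomial case, the rows of $\widehat\Theta$ sum to zero, hence so do those of $XB$, and $f_i$ is strictly convex along such directions. Uniqueness therefore holds if the $V_j$, $j\in\mathcal E$, are independent.

By Sard's theorem, for almost every $c$ and all $J\subset[p]$, the vector $(c_j^{-2})_{j\in J}$ is a regular value of $\Theta\mapsto(\|X_j^*\Theta\|^2)_{j\in J}$. For the rescaled design and $J=\mathcal E$, this is the required independence. □

### A.3 Proof of Corollary 1

Let $\mathcal A$ be as in Theorem 1. Suppose that $s$ and $L$ satisfy

$$\sigma\lambda s\ge\max\{\mathbb E[\|Y\|^2\mid\mathcal A],\ nq\sigma^2\},\qquad L\ge\log\big(e+p/(\pi s)\big).$$

We claim that $\mathbb E[|\widehat S|\mid\mathcal A]\le2s\sqrt L$. Put $t=\sigma\sqrt L$.

If $t>\lambda/2$, then $|\widehat S|\le nq\le2nqt/\lambda\le2s\sqrt L$.

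Otherwise, (11) gives $W\le\sigma s/4$, and (4) gives $Q\le s/(4\sigma)$. Since $L\ge1$,

$$\log\big(1+4p\sqrt L/(\pi s)\big)\le L+\log(4\sqrt L)\le2.4L .$$

So (9) is at most $(0.6+\frac18+\frac14)s\sqrt L$, which proves the claim. The case $\pi=1$ is (1).

For the tail bound, take $s=\bar s_u$, $L=u+\log(e+p/s)$ and $\mathcal A=\{|\widehat S|>2s\sqrt L\}$. Suppose that $\pi>e^{-u}$. Since $\mathbb Ee^{\|Z\|^2/(4\sigma^2)}=2^{nq/2}$, Jensen's inequality gives $\mathbb E[\|Z\|^2\mid\mathcal A]\le\sigma^2(2nq\log2+4u)$. Therefore

$$\mathbb E[\|Y\|^2\mid\mathcal A]\le2\|\bar Y\|^2+3nq\sigma^2+8u\sigma^2\le\sigma\lambda s .$$

The claim applies, and contradicts the definition of $\mathcal A$. □

### A.4 Proof of Corollary 2

We use the standard oracle inequality argument, with Gaussian isoperimetry as in [2]. Put $L=\log(2p)$, and let $\zeta$ be the distance from $Z$ to $\{A:\max_j\|X_j^*A\|\le\lambda/2\}$. By Gaussian concentration and a union bound, this set has probability at least $1/2$. Isoperimetry gives $\mathbb P(\zeta>\sigma x)\le\mathbb P(\mathcal N(0,1)>x)$ for $x\ge0$, so $\mathbb E\zeta^2\le\sigma^2/2$.

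Let $\Delta=\widehat B-B^*$. By (3) and dual feasibility,

$$\langle Z-X\Delta,X\Delta\rangle\ge\lambda\Omega(\widehat B)-\lambda\Omega(B^*)\ge\lambda\Omega(\Delta_{S^c})-\lambda\Omega(\Delta_S).$$

Since $\langle Z,X\Delta\rangle\le\frac\lambda2\Omega(\Delta)+\zeta\|X\Delta\|$, we get

$$\tfrac\lambda2\Omega(\Delta_{S^c})\le\tfrac{3\lambda}2\Omega(\Delta_S)+\zeta\|X\Delta\|-\|X\Delta\|^2 .$$

If $\Omega(\Delta_{S^c})>6\Omega(\Delta_S)$, this gives $\Omega(\Delta_{S^c})\le\zeta^2/\lambda$. Otherwise the assumption on $\phi$ gives

$$\Omega(\Delta_{S^c})\le\frac1{2\lambda}\Big(\zeta+\frac{3\lambda\sqrt k}{2\phi}\Big)^2\le\frac{\zeta^2}\lambda+\frac{9\lambda k}{4\phi^2}.$$

Testing that assumption on a single row shows $\phi^2\le k$. Hence, for $J=S^c$, we have $W\le\bar W:=3\lambda k/\phi^2$ and $Q\le q\bar W/\lambda^2\le\bar W/(4\sigma^2)$. With $t=\sigma\sqrt L\le\lambda/2\le\bar W$, the bound (9) is at most $\frac74\bar W\sqrt L/\sigma$. □

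## B Random designs follow the square-root law

By scaling we take $\sigma=1$ in Sections B and C. The letter $C$ denotes absolute constants.

### B.1 Proof of Proposition 2

Let $R=Y-X\widehat B=\lambda\widehat\Theta$ and $\Pi=K^{1/2}HK^{1/2}$. By Lemma 1, $0\preceq\Pi\preceq I$. Stein's formula [19] gives $\mathbb E\langle Y,R\rangle=\mathbb E\operatorname{tr}H$, so (10) becomes

$$\mathbb E|\widehat S|=nq-\mathbb E\operatorname{tr}\Pi . \tag{13}$$

By (11), $2\min P_\lambda=\langle Y,R\rangle+\lambda\Omega(\widehat B)$. Also $\lambda\Omega(\widehat B)\ge a^2\operatorname{tr}(K-I)$, with equality for unit columns. Hence

$$2\,\mathbb E\min P_\lambda\ge\mathbb E\operatorname{tr}\big(K^{-1}\Pi+a^2(K-I)\big). \tag{14}$$

Now $\operatorname{tr}(K-I)\ge\operatorname{tr}((K-I)\Pi)$, and

$$K^{-1}+a^2(K-I)=(2a-a^2)I+K^{-1}(I-aK)^2\succeq(2a-a^2)I .$$

So the right side of (14) is at least $(2a-a^2)\mathbb E\operatorname{tr}\Pi$, and (13) concludes the proof. □

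We also have $\operatorname{tr}(K^{-1}\Pi)\ge\operatorname{tr}K^{-1}-\operatorname{tr}(I-\Pi)$. Using this in (14) instead gives

$$\mathbb E\operatorname{tr}\big(K^{-1}(I-aK)^2\big)\le\mathbb E|\widehat S|+2\,\mathbb E\min P_\lambda-(2a-a^2)nq . \tag{15}$$

### B.2 Proof of Theorem 2

Expectations are now over both $X$ and $Y$. Form $m=\lceil n\sqrt q\rceil$ disjoint batches of $M=\lfloor p/m\rfloor$ features, so that $\log M=L+o(1)$. In batch $l$, let $\tilde x_l$ be the feature maximizing $\|x^\top Y\|$. Given $Y$, these winners are i.i.d. Put $\mu=\mathbb E\|\tilde x_1^\top Y\|^2$.

**Correlation of a winner.** We first show that

$$\mu\ge q+(2-o(1))\sqrt{qL}. \tag{16}$$

Let $A=YY^\top-n^{-1}\|Y\|^2I_n$. Then $\mu-q=\mathbb E\max x^\top Ax$, the maximum being over one batch.

We have $\|A\|^2=\|Y^\top Y\|^2-\|Y\|^4/n$ and $\mathbb E\|Y^\top Y\|^2=nq(n+q+1)$. The Schatten norms of $Y$ are 1-Lipschitz, so they concentrate. As $q\le n$, with probability tending to one,

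$$\|A\|^2=(1+o(1))n^2q,\qquad\|A\|_{\rm op}\le Cn .$$

Fix such a sequence of matrices $Y$. Write $x=g/\|g\|$ with $g$ standard Gaussian, and let $\xi=g^\top Ag/(n\sqrt{qL})$. Because $\operatorname{tr}A=0$,

$$\log\mathbb E_ge^{\theta g^\top Ag}=\theta^2\|A\|^2\big(1+O(|\theta|\|A\|_{\rm op})\big)$$

when $|\theta|\|A\|_{\rm op}$ is small. Since $L=o(q)$, it follows that $L^{-1}\log\mathbb E_ge^{L\theta\xi}\to\theta^2$ for each real $\theta$. The Gärtner–Ellis theorem [6] gives $\mathbb P_g(\xi>z)=e^{-(z^2/4+o(1))L}$ for $z>0$.

For $z<2$ this is much larger than $1/M$, whereas $\mathbb P(\|g\|^2>(1+\epsilon)n)$ is exponentially small in $n$. So the batch maximum exceeds $z\sqrt{qL}/(1+\epsilon)$ with probability tending to one. Its negative part has mean at most $\mathbb E|x^\top Ax|=O(\sqrt q)$. This proves (16).

**A trial solution.** Set

$$N=\frac nm\sum_{l=1}^m\tilde x_l\tilde x_l^\top Y-Y,\qquad\text{so that}\quad\mathbb E\langle Y,N\rangle=n(\mu-q).$$

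Condition on $Y$, and let $U\in\mathbb R^{n\times q}$ have unit norm. Let $A_U$ be the traceless symmetric part of $YU^\top$, so that $\|A_U\|\le\|Y\|_{\rm op}$. For $x=g/\|g\|$,

$$\langle U,nxx^\top Y-Y\rangle=n\,x^\top A_Ux=\mathbb E[g^\top A_Ug\mid x].$$

By hypercontractivity [11], the $L^r$ norm of this variable is at most $\sqrt2\,r\|A_U\|$ for $r\ge2$. Taking $r=\log M$, its maximum over a batch has mean at most $CL\|Y\|_{\rm op}$. Hence $\|\mathbb E[N\mid Y]\|\le CL\|Y\|_{\rm op}$. Adding the conditional variance,

$$\mathbb E\|N\|^2\le CL^2n+n^2\mu/m\le CL^2n+n\mu/\sqrt q .$$

Let $B$ have the row $(1-a)\frac nm\tilde x_l^\top Y$ at each winner, and zero rows elsewhere. Then $Y-XB=aY-(1-a)N$. Using $2\lambda\|x^\top Y\|\le a(q+\|x^\top Y\|^2)$,

$$\begin{aligned}2\,\mathbb EP_\lambda(B)&\le a^2nq-2a(1-a)n(\mu-q)+\mathbb E\|N\|^2+a(1-a)n(q+\mu)\\&\le(2a-a^2)nq-\big(a(1-a)-q^{-1/2}\big)n(\mu-q)+n\sqrt q+CL^2n .\end{aligned}$$

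The last two terms are $o(n\sqrt{qL})$. By (16),

$$2\,\mathbb E\min P_\lambda\le(2a-a^2)nq-\big(2a(1-a)-o(1)\big)n\sqrt{qL}. \tag{17}$$

Proposition 2, averaged over $X$, now gives the lower bound.

**The upper bound.** Corollary 1 gives $\mathbb E|\widehat S|=O(n\sqrt{qL})=o(nq)$. Let $\nu\ge1$ be a uniformly chosen eigenvalue of $K$. By (15) and (17), $\mathbb E[(1-a\nu)^2/\nu]\to0$. Hence $1/\nu\to a$ in probability. Since $1/\nu$ is bounded and

$$a^2\nu=(1-a\nu)^2/\nu+2a-1/\nu,$$

we also have $\mathbb E\nu\to1/a$. Averaged over $X$, the quantities of Theorem 1 therefore satisfy

$$W=\frac\lambda q\mathbb E\operatorname{tr}(K-I)\sim(1-a)n\sqrt q,\qquad Q\le\frac{\mathbb E\operatorname{tr}(K^{-1}-K^{-2})}\lambda\sim(1-a)n\sqrt q .$$

By concavity, (9) holds with these averages. The choice $t=\sqrt L=o(\lambda)$ gives $\mathbb E|\widehat S|\le(2+o(1))W\sqrt L$. □

## C The factor $1/\lambda$ is needed

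We prove Theorem 3. Let $\eta\in(0,1/2)$ be a small absolute constant, chosen at the end; the constants $C$ do not depend on it. Set

$$\alpha=2\lambda/\sqrt q\le\tfrac12,\qquad\beta=q/\lambda,\qquad r=\lfloor q/4\rfloor,\qquad k=\lfloor\eta\beta\rfloor .$$

For large $q$ we have $k\ge2$ and $r+k\le q$. Consider the design with $r+k$ rows and columns

$$x^{(i,l)}=\Big(\alpha e_i,\ \tfrac12\big(e_l-\tfrac1k\mathbf 1\big)\Big)\in\mathbb R^r\times\mathbb R^k,\qquad i\in[r],\ l\in[k].$$

These columns have norm at most one. The second block will force the mass used to fit row $i$ to spread over many values of $l$.

**A good event.** Let $y_1,\dots,y_r$ be the first rows of $Y$, and put $u_i=y_i/\|y_i\|$. Let $g_1,\dots,g_k$ be the last $k$ rows minus their average. For large $q$, with probability at least $1/2$,

$$\tfrac34\sqrt q\le\|y_i\|\le\tfrac32\sqrt q,\qquad\tfrac14\|z\|\le\Big\|\sum_iz_iu_i\Big\|\le3\|z\|,\qquad\sum_l\|g_l\|^2\le4kq,$$

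for all $i\in[r]$ and $z\in\mathbb R^r$. Indeed, with probability tending to one, the singular values of an $r\times q$ Gaussian matrix lie within $\sqrt r+o(\sqrt q)$ of $\sqrt q$ [5], and its row norms are $(1+o(1))\sqrt q$. The last condition follows from Markov's inequality. We work on this event.

**Rewriting the objective.** Put $\beta_i=(\|y_i\|-\lambda/\alpha)/\alpha\in[\beta/8,\beta/2]$. For a matrix $B$ with rows $B_{il}$, write

$$b_i=\sum_lB_{il},\qquad c_l=\sum_iB_{il},\qquad\bar c=\frac1k\sum_lc_l,\qquad\epsilon_l=\sum_i\big(\|B_{il}\|-\langle u_i,B_{il}\rangle\big)\ge0 .$$

Expand the squares, using $y_i=(\alpha\beta_i+\lambda/\alpha)u_i$. Up to a constant, $P_\lambda(B)$ equals

$$\mathcal G(B)=\frac{\alpha^2}2\sum_i\|b_i-\beta_iu_i\|^2+\frac18\sum_l\|c_l-\bar c-2g_l\|^2+\lambda\sum_l\epsilon_l .$$

At $B_{il}=\beta_iu_i/k+2g_l/r$ the first two terms vanish. By (12), the third is at most $64\lambda k^2q/(r\beta)\le C\eta^2q$. So every minimizer satisfies $\mathcal G(B)\le C\eta^2q$. Since $\alpha\beta=2\sqrt q$, this gives

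$$\sum_i\|b_i-\beta_iu_i\|^2\le C\eta^2\beta^2,\qquad\sum_l\|c_l-\bar c\|\le Ck\sqrt q\le C\eta\beta\sqrt r,\qquad\sum_l\epsilon_l\le C\eta^2\beta . \tag{18}$$

For small $\eta$, the first bound and the identity $\bar c=k^{-1}\sum_ib_i$ imply

$$\Omega(B)\ge\sum_i\|b_i\|\ge r\beta/9,\qquad\|\bar c\|\le C\beta\sqrt r/k . \tag{19}$$

**Counting.** For a minimizer, let $w_{il}=\|B_{il}\|$ and $m_l=(\sum_iw_{il}^2)^{1/2}$. We have $\|B_{il}-w_{il}u_i\|^2=2w_{il}(w_{il}-\langle u_i,B_{il}\rangle)$. By the Cauchy–Schwarz inequality,

$$\Big\|c_l-\sum_iw_{il}u_i\Big\|\le\big(2\epsilon_l\sqrt r\,m_l\big)^{1/2}\le m_l/8+4\sqrt r\,\epsilon_l .$$

As $\|\sum_iw_{il}u_i\|\ge m_l/4$, it follows that

$$m_l\le8\|\bar c\|+8\|c_l-\bar c\|+32\sqrt r\,\epsilon_l .$$

Let $s_l\le r$ be the number of $i$ with $w_{il}>0$, and let $s=\sum_ls_l$. By (18) and (19),

$$\frac{r\beta}9\le\Omega(B)\le\sum_l\sqrt{s_l}\,m_l\le C\beta\sqrt{rs/k}+C\eta r\beta .$$

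Choose $\eta$ with $C\eta\le1/18$. Then $s\ge c\,rk$ for an absolute constant $c>0$.

Finally, take a block-diagonal design made of $\lfloor n/q\rfloor$ copies, padded with zero rows. The problem separates over the blocks. The number of columns is $p=\lfloor n/q\rfloor rk$, which lies between a constant times $\bar s$ and $\bar s=nq/\lambda$. The expected support size is at least $cp/2$. □

For Remark 3, use the same columns with $r=q$, $k=n-q$ and $\lambda=\sqrt q/4$. Take $y_i=\sqrt q\,e_i^\top$, and let the last $k$ rows of $Y$ vanish. Then $\min\mathcal G=0$, which forces $B_{il}=w_{il}u_i$, $c_l=\bar c$ and $b_i=\beta_iu_i$. The $u_i$ are orthonormal, so $w_{il}=\beta_i/k>0$ for all $q(n-q)$ features.
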